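# Constant round certificates for batches of determinants and for the rank profile matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that polynomially many $n\times n$ determinants can be certified together, in a constant number of rounds, by exchanging $O(n)$ field elements in total. Up to a constant factor, this is the communication of the known constant round certificate for a single determinant. Soundness is statistical, the Verifier applies each matrix to a constant number of vectors, and the Prover's expected time is within logarithmic factors of dense elimination. The same method certifies the rank profile matrix of a matrix of rank $r$ in a constant number of rounds with $O(r)$ communication, with the same efficiency for both parties. This answers a question of Dumas, Kaltofen, Lucas and Pernet. The bounds hold in every characteristic, when the size of the field is at least a fixed positive power of the dimension. Smaller fields cost logarithmic factors. The number of rounds depends on the polynomial bound on the batch size and on the matrix multiplication exponent $\omega>2$ used by the Prover.

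## 1. Introduction

In an *interactive certificate* [10], a Prover announces the result of a computation and then answers random challenges from a Verifier. The certificate is *perfectly complete* if an honest Prover is always accepted. Its *error* is the largest probability with which a Prover of unbounded power gets a false result accepted. We measure the field operations of both parties, the number of rounds, and the *communication*, which is the number of field elements and indices exchanged apart from the input and the announced result.

The rank, the determinant and the characteristic polynomial have certificates with a constant number of rounds, linear communication and a few matrix-vector products for the Verifier [10, 12]. Dumas, Kaltofen, Lucas and Pernet [11] considered the finer information produced by Gaussian elimination. An invertible matrix has *generic rank profile* if its leading principal minors are all nonzero. The *rank profile matrix* $\mathcal R_A$ is the $\{0,1\}$-matrix with at most one $1$ in each row and column whose leading submatrices have the same ranks as those of $A$ [13]. Both are certified in [11] with linear communication, but with a linear number of rounds. Doing so in a constant number of rounds is left open there.

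Behind this question lies a more general one. A generic rank profile is a statement about $n$ determinants, and each of them alone uses up the communication budget. Can many determinants be certified for the price of one?

Running the certificate of [12] on $K$ matrices in parallel costs $O(Kn)$. To our knowledge, the general batching methods all lose something:

- The constant round protocols of [22, 23] multiply the communication by at least $K^{\delta}$, for a constant $\delta>0$ tied to the number of rounds.
- Polylogarithmic overheads are reached in [24, 2], and by circuit delegation [16], but the number of rounds then grows.
- The constant round protocol of [1] assumes one-way functions and is only computationally sound.

We show that for determinants no such loss is needed. Let $K$ be polynomially bounded in $n$, and let the field be large enough in the sense given below.

1. The determinants of $K$ arbitrary $n\times n$ matrices can be certified in $O(1)$ rounds with $O(n)$ communication. The Prover's expected time is $\widetilde O(Kn^\omega)$ (Theorem 2). The same holds for their ranks (Corollary 1).
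2. The rank profile matrix of an $m\times n$ matrix $A$ of rank $r\ge1$ can be certified in $O(1)$ rounds with $O(r)$ communication. The Verifier's time is $O(\mu(A)+m+n)$ and the Prover's expected time is $O(mnr^{\omega-2})+\widetilde O(r^\omega)$ (Theorem 3).

The usual way to merge $K$ claims is to interpolate the inputs. The determinant of the interpolated matrix has degree about $Kn$, so the two parameters multiply. We instead cut the computation into a constant number of layers of small degree $h=n^{1/c}$ and interpolate afresh at each layer. Merging then costs only $O(h^2)$. Each matrix layer is an $h$-th *power*, and a single power can be removed with $O(n)$ communication, rather than $O(hn)$, because its generating series is rational. The two costs now add.

The layers come from the formulas of Berkowitz and Chistov [3, 6], which involve powers of $n$ matrices for each input matrix. A direct Prover would therefore lose a factor $n$. We avoid this with a tree of bases in which neighbouring matrices are simultaneously Toeplitz-like.

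Several ingredients are borrowed. Layer by layer sum-checking is from [19, 16]; see [25] for matrix products and [15, 8] for constant round versions. Protocol 1 adapts the check of a rational generating series in [12]. The Prover's tree is related to Cuppen's eigenvalue method [9] and to work on spectral data under low rank updates [14, 5, 7]. Section 5 uses the Laurent polynomial test of [11], which goes back to [20].

**Notation.** We fix $2<\omega\le3$ such that $n\times n$ matrices over the field $\mathbb F$ can be multiplied in $O(n^\omega)$ operations. The notation $\widetilde O$ hides logarithmic factors. Implied constants depend only on $\omega$ and on the polynomial bound on $K$. The cost of multiplying $A$ by a vector, on either side, is at most $\mu(A)$. We write $e_i$ for the canonical vectors and $Z$ for the lower shift matrix. The diagonal matrix $E_k$ has $k$ ones followed by zeros. For $\beta\in\mathbb F^n$ and $p=\sum p_ix^i$ we put $\langle\beta,p\rangle=\sum_{0\le i<n}\beta_ip_i$.

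All challenges are public and uniform in a finite set $S\subset\mathbb F\setminus\{0\}$. We call $S$ *large for $(K,n)$* if $|S|\ge CKn^4$, for a suitable constant $C$ depending only on $\omega$. A finite field with $n^{\Omega(1)}$ elements has an extension of constant degree containing such a set, and working there changes only constant factors. For smaller fields an extension of degree $O(\log n)$ suffices. It multiplies the communication by $O(\log n)$ and the times by $(\log n)^{O(1)}$, and leaves the rounds unchanged.

## 2. Constant round reduction toolbox

Fix an even integer $c\ge4$ with $2+3/c\le\omega$. In this section $h\ge4$ and $K$ are powers of two, and
$$n=h^c,\qquad K\le n^{O(1)},\qquad N=Kn,\qquad |S|\ge Nn^3 .$$
In particular $h^2\le\sqrt n$. A *family* is a sequence indexed by $0\le j<N$.

We say that a claim *reduces* to another one if there is a protocol in which the Verifier either rejects or outputs the second claim, with the following properties.

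- If the first claim is true and the Prover is honest, the Verifier outputs a true claim.
- If the first claim is false, the Verifier outputs a true claim with probability $O(n/|S|)$.
- There are $O(1)$ rounds, $O(n)$ communication and $O(N)$ Verifier operations.

A constant number of reductions compose into a reduction. The Verifier always rejects a polynomial that exceeds its prescribed degree.

### 2.1. Sums over a family

Write $j$ in base $h$ with digits $j_1,\dots,j_\kappa$, least significant first. Here $\kappa=O(1)$. The digit $j_i$ takes $h_i$ values, where $h_i=h$ for $i<\kappa$ and $h_\kappa$ divides $h$. Identify the digit values with distinct field elements, and let $\lambda_{i,d}$, for $0\le d<h_i$, be the corresponding Lagrange polynomials.

For $t=(t_1,\dots,t_\kappa)$ and a family $(X_j)$ of scalars, vectors, matrices or polynomials, set
$$\ell_j(t)=\prod_i\lambda_{i,j_i}(t_i),\qquad \widetilde X(t)=\sum_j\ell_j(t)X_j .$$
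Then $\widetilde X(j_1,\dots,j_\kappa)=X_j$, and $\widetilde X$ has degree less than $h$ in each variable. At a point $\tau$, all the $\ell_j(\tau)$ can be computed in $O(N)$ operations. Since $n=h^c$, they factor as
$$\ell_{sn+k}(\tau)=a_sb_k\quad(0\le s<K,\ 0\le k<n),\qquad \sum_sa_s=\sum_kb_k=1. \tag{1}$$

**Lemma 1** (sum-check [19]). *If $F(t)$ has degree less than $h^2$ in each variable, the claim $\sum_jF(j_1,\dots,j_\kappa)=y$ reduces to a claim $F(\tau)=y'$.*

*Proof.* In round $i$ the Prover sends
$$F_i(t)=\sum_{j_{i+1},\dots,j_\kappa}F(\tau_1,\dots,\tau_{i-1},t,j_{i+1},\dots,j_\kappa).$$
The Verifier checks that its values at the $h_i$ digits sum to $F_{i-1}(\tau_{i-1})$, or to $y$ when $i=1$, and then samples $\tau_i$. Finally $y'=F_\kappa(\tau_\kappa)$. A false claim forces a wrong polynomial, which agrees with the right one at $\tau_i$ with probability at most $h^2/|S|$. Each round takes $O(h^2)$ communication and $O(h^3)$ operations. ∎

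### 2.2. Matrix powers

Protocol 1 replaces a claim about $B^h$ by a claim about $B$. The Verifier knows $u$, $v$ and $y$, and needs no access to $B\in\mathbb F^{2n\times2n}$.

| Prover | | Verifier |
|---|:-:|---|
| $q=\det(I-xB)$, $\ p=u^T\operatorname{adj}(I-xB)v$ | $\xrightarrow{p,\ q}$ | $\deg p,\deg q\overset?\le2n$, $\ q(0)\overset?=1$, $\ [x^h](p/q)\overset?=y$ |
| | $\xleftarrow{\xi}$ | $\xi\in S$ |
| $w=\operatorname{adj}(I-\xi B)v$ | $\xrightarrow{w}$ | $u^Tw\overset?=p(\xi)$ |
| | $\xleftarrow{u'}$ | $u'\in S^{2n}$ |
| | | New claim: $u'^TB(\xi w)=u'^T(w-q(\xi)v)$ |

**Protocol 1:** Reduction of the claim $u^TB^hv=y$.

**Lemma 2.** *Let $(B_j)$ be a family of $2n\times2n$ matrices, and let $\alpha,u,v$ be known to both parties. The claim $\sum_j\alpha_ju^TB_j^hv=y$ reduces to a claim $\sum_j\ell_j(\tau)u'^TB_jv'=y'$.*

*Proof.* Apply Lemma 1 to $F(t)=\widetilde\alpha(t)\,u^T\widetilde B(t)^hv$, which has degree at most $(h+1)(h-1)$ in each variable. Absorb $\widetilde\alpha(\tau)$ into $u$. The resulting claim has the form $u^TB^hv=y$ for the single matrix $B=\sum_j\ell_j(\tau)B_j$. Run Protocol 1 on it.

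If the Prover is honest, then $p/q=\sum_i(u^TB^iv)x^i$ and $(I-\xi B)w=q(\xi)v$. All checks pass and the new claim is true.

Suppose the claim is false, and let $p^*,q^*$ be the honest polynomials. If the first checks pass, then $pq^*-p^*q\ne0$, and $\xi$ is a root of it with probability at most $4n/|S|$. Assume that $\xi$ is not a root and that $u^Tw=p(\xi)$. If $(I-\xi B)w=q(\xi)v$ held, multiplying by $u^T\operatorname{adj}(I-\xi B)$ would give $q^*(\xi)p(\xi)=q(\xi)p^*(\xi)$. So this vector identity fails, and $u'$ misses the failure with probability at most $1/|S|$.

In Protocol 1 the Verifier spends $O(h^2)$ operations on the coefficient of $p/q$ and $O(n)$ on the rest. ∎

Given $B$ explicitly, the Prover runs Protocol 1 in time $\widetilde O(n^\omega)$. Indeed, $q$ and the vectors $B^iv$ for $i<2n$ are obtained in that time [18], and $\operatorname{adj}(I-xB)v=q\sum_ix^iB^iv\bmod x^{2n}$.

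### 2.3. Truncated products

Let $(p_j)$ be a family of polynomials of degree less than $n$. Cut the indices into consecutive *segments* of a length $\Lambda$ dividing $N$, and fix a *stride* $1\le\sigma\le\Lambda$. Let $p^{[d]}_j=p_{j-d\sigma}$ if $j-d\sigma$ lies in the segment of $j$, and $p_j^{[d]}=1$ otherwise. The *window products* are
$$q_j=\prod_{0\le d<h}p_j^{[d]}\bmod x^n .$$

Neither the $h$ factors of one product nor their untruncated product fit in $O(n)$ communication. We therefore pass to two variables. Let $\nu=\sqrt n$. To a polynomial $P$ of degree less than $n$, associate the polynomial $\widehat P(X,Y)$ of degree less than $\nu$ in each variable such that $P(x)=\widehat P(x,x^\nu)$.

Given such polynomials $P_0,\dots,P_h$, put $\Pi=\prod_{d=0}^h\widehat P_d$ and $\Pi_i=[Y^{\nu-i}]\Pi$. The degree of $\Pi$ in each variable is at most $(h+1)(\nu-1)$. The monomials of $\Pi$ that map to $x^{n-1}$ are the $X^{i\nu-1}Y^{\nu-i}$, and the degree bound forces $i\le h$. Hence
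$$[x^{n-1}]\prod_{d=0}^hP_d=\sum_{i=1}^h[X^{i\nu-1}]\Pi_i. \tag{2}$$

| Prover | | Verifier |
|---|:-:|---|
| $\Pi_i=[Y^{\nu-i}]\Pi$ | $\xrightarrow{\Pi_1,\dots,\Pi_h}$ | $\sum_i[X^{i\nu-1}]\Pi_i\overset?=y$ |
| | $\xleftarrow{\xi}$ | $\xi\in S$ |
| $\Theta(Y)=\Pi(\xi,Y)$ | $\xrightarrow{\Theta}$ | $[Y^{\nu-i}]\Theta\overset?=\Pi_i(\xi)$ for $1\le i\le h$ |
| | $\xleftarrow{\eta}$ | $\eta\in S$ |
| $y_d=\widehat P_d(\xi,\eta)$ | $\xrightarrow{y_0,\dots,y_{h-1}}$ | $\widehat P_h(\xi,\eta)\prod_{d<h}y_d\overset?=\Theta(\eta)$ |
| | $\xleftarrow{\theta}$ | $\theta\in S$ |
| | | New claim: $\sum_{d<h}\theta^d\widehat P_d(\xi,\eta)=\sum_{d<h}\theta^dy_d$ |

**Protocol 2:** Reduction of the claim $[x^{n-1}]\prod_{d=0}^hP_d=y$. The Verifier knows only $P_h$.

**Lemma 3.** *For $\alpha,\beta$ known to both parties, the claim $\sum_j\alpha_j\langle\beta,q_j\rangle=y$ reduces to a claim $\sum_j\alpha'_j\langle\beta',p_j\rangle=y'$. Given $(p_j)$, the Prover's time is $\widetilde O(h^3Nn)$.*

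*Proof.* Apply Lemma 1 to
$$F(t)=\widetilde\alpha(t)\Big\langle\beta,\prod_{d<h}\widetilde{p^{[d]}}(t)\Big\rangle .$$
Put $P_d=\widetilde{p^{[d]}}(\tau)$ for $d<h$, and $P_h=\widetilde\alpha(\tau)\sum_i\beta_ix^{n-1-i}$. Then $F(\tau)$ is the left side of (2), and we run Protocol 2.

Completeness follows from (2). If the claim is false, some transmitted $\Pi_i$ must be wrong. Each following step then holds except with probability $O(h\nu/|S|)$. The value $\Pi_i(\xi)$ is wrong, which forces a wrong $\Theta$. The value $\Theta(\eta)$ is wrong, which forces a wrong $y_d$. Finally the combination in $\theta$ is wrong.

It remains to rewrite the new claim. Define $\beta'_{a+\nu b}=\xi^a\eta^b$ for $0\le a,b<\nu$, so that $\widehat P(\xi,\eta)=\langle\beta',P\rangle$. Define
$$\alpha'_j=\sum_{d<h}\theta^d\ell_{j+d\sigma}(\tau),$$
omitting the terms whose index leaves the segment of $j$. Since $\langle\beta',1\rangle=1$ and $\sum_j\ell_j(\tau)=1$,
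$$\sum_{d<h}\theta^d\widehat P_d(\xi,\eta)=\sum_j\alpha'_j\langle\beta',p_j\rangle+\sum_{d<h}\theta^d-\sum_j\alpha'_j .$$
This gives a claim of the required form. With the same convention on indices, the recurrence $\alpha'_j=\ell_j(\tau)+\theta\alpha'_{j+\sigma}-\theta^h\ell_{j+h\sigma}(\tau)$ yields $\alpha'$ in $O(N)$ operations.

Protocol 2 transmits $O(h^2\nu)=O(n)$ elements, and its checks take $O(n)$ operations. In each sum-check round the Prover evaluates at most $N/h$ terms at $h^2$ points. One evaluation forms $h$ combinations of at most $h$ stored polynomials and multiplies them, in time $\widetilde O(h^2n)$. Updating the stored polynomials, computing the $q_j$ and computing $\Pi$ fit in the same total. ∎

## 3. Certificate for the leading principal minors

### 3.1. The protocol

We are given square matrices $A_0,\dots,A_{K-1}$ of the same order, and we want to certify a linear combination of their leading principal minors.

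Border the matrices with an identity block, up to the least order $n=h^c$ allowed in Section 2 that strictly exceeds the original order. Add identity matrices until $K$ is a power of two. Both parameters grow by a constant factor, and we choose $C$ so that a large set satisfies $|S|\ge Nn^3$.

Throughout this section $j=sn+k$ with $0\le k<n$. Let $\Delta_j$ be the leading principal minor of order $k$ of $A_s$, equal to $1$ when $k=0$. The claim is
$$\sum_j\alpha_j\Delta_j=y. \tag{3}$$

Define
$$H_j=Z^T+E_k(A_s-Z^T),\qquad v_j=e_{k+1},\qquad u_j^T=e_{k+1}^T(A_s-Z^T).$$
The matrix $H_j$ is block upper triangular. Its diagonal blocks are the leading $k\times k$ block of $A_s$ and a nilpotent Jordan block. Hence $\chi_j=\det(I-xH_j)$ has degree at most $k$, and its coefficient of $x^k$ is $(-1)^k\Delta_j$.

For $k<n-1$ we have $H_{j+1}=H_j+v_ju_j^T$, and therefore
$$\chi_{j+1}=\chi_j\cdot\big(1-x\,u_j^T(I-xH_j)^{-1}v_j\big).$$
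Put
$$\psi_j=\sum_{i<n}(u_j^TH_j^iv_j)\,x^i,\qquad g_{sn}=1,\qquad g_{j+1}=1-x\psi_j\bmod x^n\quad(k<n-1).$$
Then $\chi_j=g_{sn}\cdots g_j\bmod x^n$.

Let $G^{(0)}=g$, and let $G^{(l+1)}$ be the window products of $G^{(l)}$ with $\Lambda=n$ and $\sigma=h^l$. By induction, $G_j^{(l)}$ is the product modulo $x^n$ of the $g_{j-i}$ with $0\le i\le\min(k,h^l-1)$. In particular $G^{(c)}_j=\chi_j$.

Finally, for $\rho\in\mathbb F$ let $f_d(z)=\sum_{i<d}(\rho z)^i$ and
$$M_j=\begin{bmatrix}\rho H_j&I\\0&I\end{bmatrix},\qquad\text{so that}\qquad M_j^d=\begin{bmatrix}(\rho H_j)^d&f_d(H_j)\\0&I\end{bmatrix}. \tag{4}$$

In Protocol 3, the letters $\alpha,\beta,y$ always denote the data of the current claim.

> **Protocol 3:** Linear combination of leading principal minors.
>
> 1. The Prover sends $\Gamma=\operatorname{Diag}(\gamma_1,\dots,\gamma_n)$, and the Verifier checks that it is invertible. Both replace $A_s$ by $\Gamma A_s$ and $\alpha_j$ by $\alpha_j/(\gamma_1\cdots\gamma_k)$. All the objects above now refer to the scaled matrices.
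>
> 2. The Prover sends $\Phi=\sum_j(-1)^k\alpha_jx^{n-1-k}\chi_j$, of degree less than $n$. The Verifier checks that $[x^{n-1}]\Phi=y$ and samples $\xi$. With $\beta_i=\xi^i$, the new claim is $\sum_j(-1)^k\alpha_j\xi^{n-1-k}\langle\beta,G^{(c)}_j\rangle=\Phi(\xi)$.
>
> 3. Lemma 3, applied $c$ times, gives a claim $\sum_j\alpha_j\langle\beta,g_j\rangle=y$.
>
> 4. Put $\alpha'_j=\alpha_{j+1}$ for $k<n-1$ and $\beta'_i=\beta_{i+1}$ for $i<n-1$, the other entries being zero. The Prover sends $\Psi=\sum_j\alpha'_j\psi_j$, of degree less than $n$. The Verifier checks that $\langle\beta',\Psi\rangle=\beta_0\sum_j\alpha_j-y$ and samples $\rho$. The new claim is $\sum_j\alpha'_ju_j^Tf_n(H_j)v_j=\Psi(\rho)$.
>
> 5. Lemma 1 is applied to $\widetilde{\alpha'}(t)\,\widetilde u(t)^T\widetilde X(t)\,\widetilde v(t)$, where $X_j=f_n(H_j)$. The Verifier computes $u=\widetilde{\alpha'}(\tau)\widetilde u(\tau)$ and $v=\widetilde v(\tau)$. By (4), the new claim is
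> $$\sum_j\ell_j(\tau)\begin{bmatrix}u^T&0\end{bmatrix}M_j^{\,n}\begin{bmatrix}0\\v\end{bmatrix}=y .$$
>
> 6. Lemma 2 is applied with $B_j=M_j^{h^l}$ for $l=c-1,\dots,0$. The Verifier checks the last claim, $\sum_j\ell_j(\tau')\,u'^TM_jv'=y$, directly.

**Theorem 1.** *Let $A_0,\dots,A_{K-1}$ be $n\times n$ matrices over $\mathbb F$, with $K$ polynomially bounded in $n$, and let $S$ be large for $(K,n)$. Protocol 3 certifies any linear combination of their leading principal minors whose coefficients are known to both parties. It is perfectly complete, has error $O(n/|S|)$, and uses $O(1)$ rounds and $O(n)$ communication. The Verifier's time is at most $2\sum_s\mu(A_s)+O(Kn)$.*

*The Prover's expected time is $\widetilde O(Kn^\omega)$ if all the leading principal minors are nonzero, and $\widetilde O(Kn^{\omega+1})$ otherwise.*

*Proof.* Step 1 replaces (3) by an equivalent claim. In steps 2 and 4, the honest polynomial passes the check exactly when the current claim is true. A false claim thus forces a wrong polynomial, which takes a wrong value at the challenge except with probability $n/|S|$. In step 5 the degree in each variable is at most $4(h-1)<h^2$. Together with Lemmas 1–3, this gives the completeness, the error, the rounds and the communication.

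The Verifier uses the matrices twice. In step 5, write $\ell(\tau)$ as in (1) and let $b=(b_0,\dots,b_{n-1})^T$. Then
$$\widetilde v(\tau)=b,\qquad \widetilde u(\tau)^T=b^T\Big(\sum_sa_sA_s-Z^T\Big).$$
In step 6, with $a',b'$ the factors of $\ell(\tau')$,
$$\sum_j\ell_j(\tau')H_j=Z^T+\Big(\sum_kb'_kE_k\Big)\Big(\sum_sa'_sA_s-Z^T\Big),$$
and the diagonal matrix $\sum_kb'_kE_k$ is obtained by suffix sums. Each use costs one product of each $A_s$ with a vector and $O(N)$ further operations.

The Prover's time is established in Section 3.2. ∎

### 3.2. Prover complexity

Elimination without pivoting decides in time $O(Kn^\omega)$ whether all the $\Delta_j$ are nonzero. We first assume that they are. The purpose of $\Gamma$ is then to make every $H_j$ cyclic, as with Wiedemann's diagonal preconditioner [26].

**Lemma 4.** *Suppose all $\Delta_j\ne0$, and sample $\gamma,w\in S^n$. With probability at least $1/2$, all the matrices $Q_j=[w,H_jw,\dots,H_j^{n-1}w]$ built from the $\Gamma A_s$ are invertible.*

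*Proof.* Treat $\gamma$ and $w$ as indeterminates. Let $\pi_k(z)$ be the characteristic polynomial of the leading $k\times k$ block of $\Gamma A_s$. Its constant term is nonzero. Setting $\gamma_k=0$ turns $\pi_k$ into $z\pi_{k-1}$, so by induction its discriminant is nonzero as well.

Thus the nonzero eigenvalues of $H_j$ are simple. Also $\operatorname{rank}H_j\ge n-1$, by the block triangular form. So $H_j$ is cyclic over $\mathbb F(\gamma)$, and $\det Q_j$ is a nonzero polynomial in $(\gamma,w)$, of degree at most $n(n+1)/2$. By the Schwartz–Zippel lemma, the failure probability is at most $Nn(n+1)/(2|S|)\le1/2$. ∎

The *displacement rank* of an $n\times n$ matrix $X$ is the rank of $X-ZXZ^T$. We store $X$ through a rank factorization of this difference. The identity
$$X-ZXZ^T=Xe_1e_1^T-(ZX-XZ)Z^T$$
shows that the displacement rank is at most $1+\operatorname{rank}(ZX-XZ)$.

We use the following bounds for matrices of displacement rank $O(R)$, where $R\le n$. They are given by [4, Theorem 1], together with the classical rules for combining and compressing such factorizations [21].

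- A product with a vector costs $\widetilde O(Rn)$.
- A sum, a product, or a product with $R$ vectors on either side costs $\widetilde O(R^{\omega-1}n)$.
- A Las Vegas algorithm computes the inverse, or reports singularity, in expected time $\widetilde O(R^{\omega-1}n)$.

**The tree of bases.** Consider the binary tree of dyadic intervals $\mathcal D\subseteq[0,N)$. Let $\mathcal D$ have length $R$ and first index $j_0$. Put $Q_{\mathcal D}=Q_{j_0}$ if $R<n$, and $Q_{\mathcal D}=I$ otherwise. Write $X^{\mathcal D}=Q_{\mathcal D}^{-1}XQ_{\mathcal D}$. Let $V_{\mathcal D}$ have the columns $Q_{\mathcal D}^{-1}v_j$, and $U_{\mathcal D}$ the rows $u_j^TQ_{\mathcal D}$, for $j\in\mathcal D$. When $R\le n$, all indices of $\mathcal D$ have the same $s$, so
$$H_j^{\mathcal D}=H_{j_0}^{\mathcal D}+V_{\mathcal D}E_{j-j_0}U_{\mathcal D}\qquad(j\in\mathcal D). \tag{5}$$

**Lemma 5.** *Let $\mathcal D$ have length $R\le n$. For any polynomials $\varphi_j$, the matrix $\sum_{j\in\mathcal D}\varphi_j(H_j^{\mathcal D})$ has displacement rank at most $2R+3$.*

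*Proof.* The case $R=n$ is trivial. Otherwise $H_{j_0}^{\mathcal D}$ is a companion matrix, which differs from $Z$ in one column. By (5), we can write $H_j^{\mathcal D}=Z+VY_jU$, where $V$ has $R+1$ columns, $U$ has $R+1$ rows, and neither depends on $j$. The matrix $X_j=\varphi_j(H_j^{\mathcal D})$ commutes with $H_j^{\mathcal D}$, so
$$ZX_j-X_jZ=(X_jVY_j)\,U-V\,(Y_jUX_j).$$
The sum of these matrices over $j$ has rank at most $2(R+1)$. ∎

**Lemma 6.** *In expected time $\widetilde O(Kn^\omega)$, the Prover can find $\gamma,w$ as in Lemma 4 and compute:*

- *$H_{j_0}^{\mathcal D}$, $U_{\mathcal D}$ and $V_{\mathcal D}$, for every $\mathcal D$ of length at most $n$;*
- *the transition matrices $Q_{\mathcal D}^{-1}Q_{\mathcal D'}$ to the children $\mathcal D'$ of these intervals, which have displacement rank $O(|\mathcal D|)$, and their inverses;*
- *all the polynomials $\psi_j$.*

*Proof.* We first bound the cost of Keller-Gehrig's doubling [18] for a matrix $X$ with $\operatorname{rank}(X-Z)=O(R)$. Let $T_d=[z,Xz,\dots,X^{d-1}z,0,\dots,0]$ for a vector $z$. Then
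$$T_{2d}=T_d+X^d\,T_d\,(Z^T)^d .$$
The matrix $XT_d-T_dZ$ has at most one nonzero column, and $X^d$ commutes with $X$. Hence $T_d$ and $X^d$ have displacement rank $O(R)$, uniformly in $d$. The Krylov matrix $T_n$ is therefore obtained in time $\widetilde O(R^{\omega-1}n)$.

The data for the intervals of length $n$ are read from the input. Let $\mathcal D'$ be a child of $\mathcal D$, with first index $j$. The transition $T=Q_{\mathcal D}^{-1}Q_{\mathcal D'}$ is the Krylov matrix of $H_j^{\mathcal D}$ and $Q_{\mathcal D}^{-1}w$. That matrix is known from (5), and that vector is $w$ or $e_1$. We compute $T$ by doubling and invert it. If it is singular, we restart with new $\gamma,w$; by Lemma 4 the expected number of attempts is at most two.

Now $H_j^{\mathcal D'}=T^{-1}H_j^{\mathcal D}T$. The matrix $V_{\mathcal D'}$ is $T^{-1}$ times half of the columns of $V_{\mathcal D}$, and $U_{\mathcal D'}$ is half of the rows of $U_{\mathcal D}$ times $T$. At a leaf $\mathcal D=\{j\}$, the coefficients of $\psi_j$ are given by the row $U_{\mathcal D}$ times the Krylov matrix of $H_j^{\mathcal D}$ and $V_{\mathcal D}$.

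There are $N/R$ intervals of length $R$. The total cost is
$$\sum_{R=1,2,4,\dots,n}\frac NR\,\widetilde O(R^{\omega-1}n)=\widetilde O(Kn^\omega). \qquad ∎$$

*End of the proof of Theorem 1.* By the choice of $c$,
$$h^3Nn=Kn^{2+3/c}\le Kn^\omega .$$
Lemmas 3 and 6 therefore cover steps 1 to 4.

In each sum-check of steps 5 and 6, the matrix family is $X_j=f_n(H_j)$ or $X_j=M_j^d$, with $d$ a power of two. We treat $M_j^d$ block by block. By (4), every block is a polynomial in $H_j$, so Lemma 5 applies. The Prover maintains the following invariant. After round $i$, for each dyadic interval $\mathcal D$ of length $h_1\cdots h_i$, it holds
$$X_{\mathcal D}=\sum_{j\in\mathcal D}\Big(\prod_{l\le i}\lambda_{l,j_l}(\tau_l)\Big)X_j$$
in the basis $Q_{\mathcal D}$. This matrix is stored densely when $|\mathcal D|\ge n$.

*Initialization.* At a leaf, repeated squaring and the identity $f_{2d}=f_d\cdot(1+(\rho z)^d)$ give $X_j$ in time $\widetilde O(n)$. In step 6, the two vectors of the claim are also moved into all the bases through the transitions, in time $\widetilde O(Nn)$.

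*The message of round $i+1$.* Let $\mathcal D$ have length $R=h_1\cdots h_{i+1}$, and let $\mathcal D_0,\mathcal D_1,\dots$ be its pieces from round $i$. Put
$$X_{\mathcal D}(t)=\sum_d\lambda_{i+1,d}(t)X_{\mathcal D_d}.$$
The message is a sum of one term for each $\mathcal D$. In step 6 this term is a scalar weight times $u^TX_{\mathcal D}(t)^hv$. In step 5 it is a scalar weight times a bilinear form in $X_{\mathcal D}(t)$, whose two vectors are combinations of the rows of $U_{\mathcal D}$ and of the columns of $V_{\mathcal D}$. For one value of $t$, the weight and these two vectors cost $O(nR)$.

To apply $X_{\mathcal D}(t)$ to a vector, move the vector down the tree to the pieces, multiply there, and move the weighted results back up, adding them on the way. Each level of the tree costs $\widetilde O(nR)$, and so do the products at the pieces. If $R>n$, the pieces have length at least $n$. There are then no transitions, and the dense products cost $O(h_{i+1}n^2)=O(nR)$.

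The message is interpolated from $h^2$ values of $t$. Each value needs at most $h$ applications for each of the $N/R$ intervals. The round thus costs $\widetilde O(h^3Nn)$.

*Restoring the invariant.* Once $\tau_{i+1}$ is known, the Prover scales the $X_{\mathcal D_d}$ and adds them up along the binary tree, conjugating by the transitions. By Lemma 5, a partial sum over an interval of length $R'\le n$ has displacement rank $O(R')$, so it costs $\widetilde O(R'^{\,\omega-1}n)$. Each of the fewer than $K$ longer intervals costs $O(n^2)$. As in Lemma 6, the total is $\widetilde O(Kn^\omega)$.

After the last round the Prover holds $\widetilde X(\tau)$ as a dense matrix, and can run Protocol 1 in time $\widetilde O(n^\omega)$. The number of rounds is constant, which proves the first bound.

If some $\Delta_j$ vanishes, the Prover takes $\Gamma=I$ and all $Q_{\mathcal D}=I$, and stores every matrix densely. Each leaf then costs $\widetilde O(n^\omega)$, each partial sum costs $O(n^2)$, and each application of $X_{\mathcal D}(t)$ costs $O(n^2R)$. The total is $\widetilde O(Kn^{\omega+1})$. ∎

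## 4. Certificates for batches of matrices

### 4.1. Determinants

For determinants, a random shift removes the condition on the minors from the Prover's bound.

**Theorem 2.** *Let $A_0,\dots,A_{K-1}$ be arbitrary $n\times n$ matrices over $\mathbb F$, with $K$ polynomially bounded in $n$, and let $S$ be large for $(K,n)$. Consider the following claims, whose data are known to both parties:*

1. *$\sum_s\alpha_s\det A_s=y$;*
2. *$\det A_s=y_s$ for every $s$;*
3. *every $A_s$ is non-singular.*

*Each has a perfectly complete certificate with error $O((n+K)/|S|)$, $O(1)$ rounds and $O(n)$ communication. The Verifier's time is at most $2\sum_s\mu(A_s)+O(Kn)$, and the Prover's expected time is $\widetilde O(Kn^\omega)$.*

*Proof.* For claim 1, the Prover sends
$$\Phi(z)=\sum_s\alpha_s\det(A_s+zI),$$
which has degree at most $n$ and costs $K$ characteristic polynomials [18]. The Verifier checks that $\Phi(0)=y$ and samples $z_0$. Theorem 1 then certifies that $\sum_s\alpha_s\det(A_s+z_0I)=\Phi(z_0)$. A wrong $\Phi$ takes the right value at $z_0$ with probability at most $n/|S|$.

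Every leading principal minor of $A_s+zI$ is monic in $z$. So the probability that one of them vanishes at $z_0$ is at most $Kn^2/|S|\le1/n$. The slower case of Theorem 1 therefore adds only $\widetilde O(Kn^\omega)$ to the expected time.

For claim 2, the Verifier samples $\zeta$, and claim 1 is certified with $\alpha_s=\zeta^s$ and $y=\sum_s\zeta^sy_s$. This adds at most $K/|S|$ to the error.

For claim 3, the Prover sends $\prod_s\det A_s$, and the Verifier checks that it is nonzero. Pad as in Section 3.1, and consider the family of constant polynomials with $p_{sn}=\det A_s$ and all other $p_j=1$. Take window products with $\Lambda=N$ and the successive strides $1,h,\dots,h^{\kappa-1}$. The last entry of the final family is the announced product. Applying Lemma 3 $\kappa$ times reduces its value to an instance of claim 1. ∎

### 4.2. Ranks

We use the following result [17, Theorem 2]. Let $A$ have rank $r$, and let $U$ and $L$ be unit upper and lower triangular Toeplitz matrices with entries sampled from $S$. Then the first $r$ leading principal minors of $UAL$ are nonzero with probability at least $1-r(r+1)/|S|$.

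**Corollary 1.** *Under the hypotheses of Theorem 2, the claim that $\operatorname{rank}A_s=r_s$ for every $s$ has a perfectly complete certificate with error $O((n^2+K)/|S|)$, $O(1)$ rounds and $O(n)$ communication. The Verifier's time is $O(\sum_s\mu(A_s))+\widetilde O(Kn)$, and the Prover's expected time is $\widetilde O(Kn^\omega)$.*

*Proof.* By sampling, the Prover finds one pair $(U,L)$ for which the leading block of order $r_s$ of every $UA_sL$ is non-singular, and sends it. Claim 3 for these blocks, bordered by identities, proves the lower bounds on the ranks.

The Verifier then samples a second pair. Claim 2 certifies that the leading minors of order $r_s+1$ vanish for this pair, for all $s$ with $r_s<n$. If some rank exceeds $r_s$, the corresponding minor vanishes with probability at most $n(n+1)/|S|$.

Each pair consists of $O(n)$ field elements, and a Toeplitz matrix is applied in time $\widetilde O(n)$. ∎

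## 5. Certificate for the rank profile matrix

### 5.1. Generic rank profile and triangular factors

If $B\in\mathbb F^{r\times r}$ is invertible with generic rank profile, write $B=LU$ with $L$ unit lower triangular and $U$ upper triangular. Theorem 1 lets the Verifier check a product by $L$ without ever seeing $L$.

**Lemma 7.** *Let $w,y\in\mathbb F^r$ be known to both parties, and let $S$ be large for $(3,r)$. The claim "$B$ is invertible with generic rank profile, and $Lw=y$" has a perfectly complete certificate with error $O(r/|S|)$, $O(1)$ rounds and $O(r)$ communication. The Verifier's time is $O(\mu(B)+r)$, and the Prover's expected time is $\widetilde O(r^\omega)$.*

*Proof.* Let $d_k$ be the leading principal minor of order $k$ of $B$, with $d_0=1$. Let $B[y]$ consist of the column $y$ followed by the first $r-1$ columns of $B$. If $B=LU$, then $L^{-1}B[y]$ consists of $L^{-1}y$ followed by the first $r-1$ columns of $U$, and it has the same leading principal minors as $B[y]$. Expanding along row $k$ shows that the minor of order $k$ is
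$$(-1)^{k-1}\,d_{k-1}\,(L^{-1}y)_k. \tag{6}$$

The Prover chooses $w'$ such that neither $w'$ nor $w-w'$ has a zero entry. It sends $w'$, $y'=Lw'$ and $d_1,\dots,d_r$. The Verifier checks that all $d_k$ are nonzero.

These data announce the leading principal minors of three matrices. They are $d_k$ for $B$, $(-1)^{k-1}d_{k-1}w'_k$ for $B[y']$, and $(-1)^{k-1}d_{k-1}(w-w')_k$ for $B[y-y']$. The Verifier samples $3r$ coefficients, and Theorem 1 certifies the corresponding linear combination.

If one announced minor is wrong, the Verifier accepts with probability $O(r/|S|)$. If all are right, then $B$ is invertible with generic rank profile. Formula (6) then gives $L^{-1}y'=w'$ and $L^{-1}(y-y')=w-w'$, so $Lw=y$.

For an honest Prover all $3r$ minors are right and nonzero, so the faster bound of Theorem 1 applies. ∎

Taking $w=y=0$ gives a constant round certificate for generic rank profile.

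### 5.2. Rank profile matrix

Let $A\in\mathbb F^{m\times n}$. Consider row indices $\mathcal I=(i_1<\dots<i_r)$ and distinct column indices $\mathcal J=(j_1,\dots,j_r)$, and let $B=A_{\mathcal I,\mathcal J}$, with the columns taken in this order. The next lemma is a variant of the characterizations in [13] and [11, Lemma 2].

**Lemma 8.** *The ones of $\mathcal R_A$ are exactly at the positions $(i_k,j_k)$ if and only if the following conditions hold:*

*(a) $B$ is invertible with generic rank profile, say $B=LU$ as above;*

*(b) $A=\overline L\,\overline U$, where $\overline L=A_{*,\mathcal J}U^{-1}$ and $\overline U=L^{-1}A_{\mathcal I,*}$;*

*(c) $\overline L_{ik}=0$ for $i<i_k$, and $\overline U_{kj}=0$ for $j<j_k$.*

*Proof.* Assume (a)–(c). Since $\overline L_{\mathcal I,*}=L$ and $\overline U_{*,\mathcal J}=U$, the entries $\overline L_{i_kk}$ and $\overline U_{kj_k}$ are nonzero. For each $k$, replace column $i_k$ of $I_m$ by column $k$ of $\overline L$, and row $j_k$ of $I_n$ by row $k$ of $\overline U$. This gives an invertible lower triangular matrix $L'$ and an invertible upper triangular matrix $U'$ with
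$$A=L'\Big(\sum_ke_{i_k}e_{j_k}^T\Big)U' .$$
Such factors preserve the ranks of all leading submatrices, so the middle matrix is $\mathcal R_A$.

For the converse, eliminate as follows. At step $k$, take as pivot the first nonzero entry of the first nonzero row of the current matrix. Subtract the product of the pivot column, divided by the pivot, with the pivot row. Afterwards all rows up to the pivot row are zero, and so are all pivot columns used so far.

The columns and rows that were subtracted form a factorization $A=\overline L\,\overline U$ satisfying (c) for the pivot positions. Moreover $\overline L_{\mathcal I,*}$ is unit lower triangular and $\overline U_{*,\mathcal J}$ is invertible upper triangular, which gives (a) and (b). By the first part, the pivot positions are those of $\mathcal R_A$. ∎

We test (c) with Laurent polynomials, as in [11, §6]. To keep their degrees below $r$, we let the exponents count pivots only. Put
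$$\phi(i)=\#\{k:i_k\le i\},\qquad \phi'(j)=\#\{k:j_k\le j\}.$$
Then $i<i_k$ if and only if $\phi(i)<k$, and $j<j_k$ if and only if $\phi'(j)<\phi'(j_k)$. For $\delta,\varepsilon\in S$, define
$$P(X)=\sum_{i,k}\overline L_{ik}\,\delta^i\varepsilon^kX^{\phi(i)-k},\qquad Q(X)=\sum_{k,j}\overline U_{kj}\,\delta^j\varepsilon^kX^{\phi'(j)-\phi'(j_k)} .$$
For $\lambda\in S$ we have $P(\lambda)=a^T\overline Lb$ and $Q(\lambda)=b'^T\overline Ua'$, where
$$a_i=\delta^i\lambda^{\phi(i)},\qquad b_k=\varepsilon^k\lambda^{-k},\qquad a'_j=\delta^j\lambda^{\phi'(j)},\qquad b'_k=\varepsilon^k\lambda^{-\phi'(j_k)} .$$

| Prover | | Verifier |
|---|:-:|---|
| positions of the ones of $\mathcal R_A$ | $\xrightarrow{\mathcal I,\ \mathcal J}$ | $\mathcal I$ increasing? $\mathcal J$ without repetition? |
| | $\xleftarrow{\delta,\ \varepsilon}$ | $\delta,\varepsilon\in S$ |
| $P,Q$ as above | $\xrightarrow{P,\ Q}$ | polynomials of degree less than $r$? |
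| | $\xleftarrow{\lambda,\ \zeta}$ | $\lambda,\zeta\in S$, and $z=(\zeta^j)_{1\le j\le n}$ |
| $x_1=U^{-1}b$ | | $P(\lambda)\overset?=a^TA_{*,\mathcal J}\,x_1$ |
| $x_2=L^{-1}A_{\mathcal I,*}\,a'$ | $\xrightarrow{x_1,\ x_2,\ x_3}$ | $Q(\lambda)\overset?=b'^Tx_2$ |
| $x_3=B^{-1}A_{\mathcal I,*}\,z$ | | $Az\overset?=A_{*,\mathcal J}\,x_3$ |
| | $\xleftarrow{\theta}$ | $\theta\in S$ |
| | Lemma 7 on $B$ | $w=b+\theta x_2$, $\ y=Bx_1+\theta A_{\mathcal I,*}\,a'$ |

**Protocol 4:** Rank profile matrix in a constant number of rounds.

**Theorem 3.** *Let $A\in\mathbb F^{m\times n}$ have rank $r\ge1$, and let $S$ be large for $(3,m+n)$. Protocol 4 certifies $\mathcal R_A$. It is perfectly complete, has error $O((m+n)/|S|)$, and uses $O(1)$ rounds and $O(r)$ communication. The Verifier's time is $O(\mu(A)+m+n)$, and the Prover's expected time is $O(mnr^{\omega-2})+\widetilde O(r^\omega)$.*

*Proof.* If the Prover is honest, conditions (a)–(c) hold. Then $P$ and $Q$ are polynomials of degree less than $r$, and the three equalities hold. Also $Lb=Bx_1$ and $Lx_2=A_{\mathcal I,*}a'$, so $Lw=y$.

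If the announced positions are wrong, one of the conditions of Lemma 8 fails. If (a) fails, the claim passed to Lemma 7 is false. So assume (a).

Suppose (b) fails. Restricted to the rows $\mathcal I$, the third equality forces $x_3=B^{-1}A_{\mathcal I,*}z$. That equality then reads $(A-\overline L\,\overline U)z=0$, which holds with probability at most $n/|S|$.

Suppose (c) fails. In the true $P$ or the true $Q$, some negative power of $X$ has a coefficient that is a nonzero polynomial in $(\delta,\varepsilon)$, because distinct entries contribute distinct monomials. Except with probability $O((m+n)/|S|)$, this coefficient does not vanish at the challenge. The transmitted polynomial then differs from the true Laurent polynomial. Their difference, multiplied by $X^r$, is a polynomial of degree less than $2r$. So their values at $\lambda$ differ, except with probability $2r/|S|$.

To pass the first two equalities, the Prover must now send a wrong $x_1$ or a wrong $x_2$. Then
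$$Lw-y=(Lb-Bx_1)+\theta\,(Lx_2-A_{\mathcal I,*}a')$$
vanishes for at most one $\theta$. For every other $\theta$, the claim passed to Lemma 7 is false.

For the complexity, every message has size $O(r)$. The Verifier applies a submatrix of $A$ through one product with $A$, and needs $O(1)$ such products. The Prover computes $\mathcal R_A$ in time $O(mnr^{\omega-2})$ [13]. The factorization of $B$, the triangular solves giving $\overline L$ and $\overline U$, and the messages $P,Q,x_1,x_2,x_3$ fit in the same bound. Lemma 7 adds $\widetilde O(r^\omega)$. ∎

## 6. Conclusion

Table 1 recalls the earlier dedicated certificates and Table 2 lists ours. Both assume a large enough field and a polynomially bounded $K$. Prover times are for dense matrices, and $\mu$ is the total cost of applying each input matrix once.

| Problem | Rounds | Communication | Verifier | Prover |
|---|---|---|---|---|
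| $K$ determinants, [12] in parallel | $O(1)$ | $O(Kn)$ | $O(\mu+Kn)$ | $O(Kn^\omega)$ |
| Rank profile matrix [11] | non-interactive | $O(r(m+n))$ | $O(\mu+r(m+n))$ | $O(mnr^{\omega-2})$ |
| Rank profile matrix [11] | linear | $O(m+n)$ | $O(\mu+m+n)$ | $O(mnr^{\omega-2})$ |

**Table 1:** Earlier certificates.

| Problem | Rounds | Communication | Verifier | Prover (expected) |
|---|---|---|---|---|
| $K$ determinants, §4.1 | $O(1)$ | $O(n)$ | $O(\mu+Kn)$ | $\widetilde O(Kn^\omega)$ |
| $K$ ranks, §4.2 | $O(1)$ | $O(n)$ | $O(\mu)+\widetilde O(Kn)$ | $\widetilde O(Kn^\omega)$ |
| Rank profile matrix, §5.2 | $O(1)$ | $O(r)$ | $O(\mu+m+n)$ | $O(mnr^{\omega-2})+\widetilde O(r^\omega)$ |

**Table 2:** Certificates of this paper.

These results are asymptotic. The number of rounds is $O(c\kappa)$, which is already several dozen for $\omega=3$. The Prover is randomized and pays logarithmic factors that the Prover of [11] avoids.

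Two questions remain. Protocol 1 uses the fact that its $h$ factors are equal, and we do not know whether a product of polynomially many *different* $n\times n$ matrices can be reduced in the same way, with $O(n)$ communication and $O(1)$ rounds, to a linear claim on its factors. We also do not know whether a single determinant has a constant round certificate with communication $O(n^{1-\delta})$, for some $\delta>0$, and a Verifier as fast as ours.
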